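# Deterministic Local Coresets for Stochastic Matrices in $O(\varepsilon^{-2/3})$ Rounds with Applications to Parallel Sparse PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** PageRank is the stable state of a random walk $\Psi$ that follows a link with probability $d$ and otherwise restarts. For a graph with $n$ nodes and out-degree at most $s$, Lang et al. deterministically compute a distribution $z$ with $O(1/\varepsilon^2)$ non-zero entries and $\|\Psi z-z\|_2\le\varepsilon$ in $O(ns/\varepsilon^2)$ time. Their algorithm performs $\Theta(1/\varepsilon^2)$ consecutive iterations, however many processors are available.

We obtain the same guarantee deterministically in $O(D)$ rounds of access to the graph, where
$$D=\frac{\ln\bigl(1+(1-d)\varepsilon^{-2/3}\bigr)}{1-d}\le\varepsilon^{-2/3}.$$
In the unit-cost arithmetic model, and up to factors polylogarithmic in $s/\varepsilon$, the parallel depth is $D$ and the work is $s/\varepsilon^2$. A general restart distribution adds $O(n)$ work and $O(\log n)$ depth. For $d\ge 1/2$ and $n\ge9/\varepsilon$, every deterministic algorithm that reads at most half of the adjacency lists needs $\Omega(D)-O(1)$ rounds, even when $s=1$. The same holds for randomized algorithms that read a sufficiently small $O(1/D)$ fraction of the lists.

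**Keywords:** PageRank · Coresets · Parallel algorithms · Sublinear algorithms.

## 1 Introduction

**Matrix notation.** We write $x(j)$ for entry $j$ of a vector $x$, $\operatorname{supp}x$ for its support, and $e_j$ for the $j$th standard basis vector. The $i$th column of a matrix $A$ is $A_{\bullet i}$. Restrictions to an index set $H$ are written $x_H$ and $A_{HH}$. A *distribution vector* has non-negative entries that sum to one. Any two such vectors are at Euclidean distance at most $\sqrt2$.

**Problem setup.** The input is a directed graph with $n$ nodes and out-degree at most $s$, a damping factor $d\in(0,1)$, a restart distribution $v$, and an accuracy $\varepsilon\in(0,1]$. The first three determine a column-stochastic matrix $\Psi$. We seek a sparse distribution vector $z$ with $\|\Psi z-z\|_2\le\varepsilon$.

Lang, Baykal, Abu Samra, Tannous, Feldman and Rus [11, Theorem 2] solve this problem with the Frank–Wolfe method. Their output is an average of $\lceil 8/\varepsilon^2-1\rceil$ basis vectors. Each iteration is parallel, but the basis vectors are chosen one after another. We ask how many consecutive steps are really needed.

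**Our result.** Put $\alpha=1-d$, $\Lambda=\log_2(2s/\varepsilon)$, and
$$D=\alpha^{-1}\ln(1+\alpha\varepsilon^{-2/3})\le\min\{\varepsilon^{-2/3},\ \alpha^{-1}\ln(2/\varepsilon)\}.$$
Theorem 1 gives a deterministic algorithm with the same error and the same coreset size as [11], at the following cost.

| | Lang et al. [11] | Theorem 1 |
|---|---|---|
| Consecutive iterations | $\Theta(1/\varepsilon^2)$ | $O(D)$ |
| Work | $O(ns/\varepsilon^2)$ | $O(n+s\Lambda^3/\varepsilon^2)$ |
| Time on $P\le n$ processors | $O((n/P+\log P)s/\varepsilon^2)$ | $O\bigl((n+s\Lambda^3/\varepsilon^2)/P+\log n+D\Lambda+\Lambda^3\bigr)$ |
| Memory | $O(n)$ | $O(s\Lambda/\varepsilon^2)$ once $v$ is compressed |

The terms $n$ and $\log n$ in the last column pay only for compressing $v$. They disappear for ordinary PageRank, where $v$ is uniform.

The main contribution is the depth, together with a matching bound on the number of rounds. For $d\ge1/2$ and $n\ge9/\varepsilon$, Theorem 2 shows that a deterministic algorithm reading at most $n/2$ columns needs $\Omega(D)-O(1)$ rounds. Our algorithm belongs to this class once $n$ exceeds a constant multiple of $\Lambda/\varepsilon^2$. A restriction of this kind is necessary: Theorem 3 reads every column and has polylogarithmic depth, with work $ns+n/\varepsilon^4$ up to logarithmic factors.

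As in [11], the error is the residual rather than the distance to the stable state, and arithmetic has unit cost. Our memory bound is smaller than $O(n)$ only when $n$ is large compared with $s\Lambda/\varepsilon^2$.

**Our techniques.** Averaging $k$ steps of the power method leaves a residual of order $1/k$, caused by the two ends of the time window. Weights that rise and then fall spread this error over the whole window. That gives $k^{-3/2}$ in the Euclidean norm, provided the walk does not keep returning to the same nodes.

We enforce this condition. Once a node has accumulated a unit of probability, we eliminate it and compute all later passages through it exactly. Only $O(k)$ nodes are eliminated, at total cost $O(k^3)$. For $k=\Theta(\varepsilon^{-2/3})$ this is $O(1/\varepsilon^2)$, the size of the output.

To keep the iterates sparse, we round each of them so that the new error is orthogonal to the accumulated error. The averaging weights are known only at the end, but they have a single unknown parameter. Two orthogonality constraints therefore suffice.

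**Related work.** For the same residual, Anikin et al. [2] obtain time $O(n+\Delta^2\log(2+n/\Delta^2)/\varepsilon^2)$, where $\Delta$ bounds both in- and out-degrees. They also use $\Theta(1/\varepsilon^2)$ consecutive iterations. The power method needs $O(\alpha^{-1}\log(2/\varepsilon))$ iterations, and its averaged version [18] needs $O(1/\varepsilon)$. Each of these iterations reads the whole graph. Directed Laplacian solvers [4, 10] and parallel matrix scaling [13] also work with the entire input.

Among local methods, random walks give the optimal $\Theta(1/\varepsilon^2)$ queries for Euclidean distance to the stable state at fixed damping [21]. They are randomized and have expected length $1/\alpha$. The push method [1] has recently been accelerated on undirected graphs, for a different error measure [5, 12, 22]. We know of no earlier local algorithm for directed graphs that uses $o(1/\varepsilon)$ rounds for every damping factor.

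Several of our ingredients are classical. Exact elimination of states is stochastic complementation [15], and was used to escape traps in simulations by Novotny [16]. Solving a system on a growing set of nodes is also the basis of [5]. Sparsifying iterates, at random, is studied in [20]. Lemma 5 is the rounding of Beck and Fiala [3] and of the cube method [6], arranged on a tree. Lemma 6 uses bit-by-bit rounding [14] with greedy signs. Theorem 3 combines repeated squaring [9] with truncation in the spirit of [19]. What we add is the elimination rule and averaging that give the exponent $3/2$, their deterministic sparse implementation, and the matching lower bound.

## 2 Preliminaries

We use the PageRank matrix of [11, Definition 2], but allow $v$ to have zero entries.

**Definition 1 (Approximate PageRank).** *Let $G\in\mathbb R^{n\times n}$ have columns that are zero or distribution vectors, each with at most $s\ge1$ non-zero entries. Put*
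$$A=dG,\qquad a(i)=1-\|A_{\bullet i}\|_1,\qquad \Psi=A+va^\top .$$
*An $\varepsilon$-approximation is a distribution vector $z$ with $\|(\Psi-I)z\|_2\le\varepsilon$.*

Observe that $\alpha\le a(i)\le1$, and that for every $x$,
$$\text{the entries of }(I-A)x\text{ sum to }a^\top x. \tag{1}$$

**Definition 2 (Rounds).** *The graph is accessed by requesting a column of $G$, which is returned as a list of index–value pairs. A round is a batch of requests chosen using only the answers from earlier rounds. The parameters $n,d,v,\varepsilon$ are known in advance.*

We measure work and depth on a CREW PRAM with unit-cost real arithmetic. Integer parts are taken only of polynomially bounded numbers. The depth of an algorithm is at least its number of rounds.

We use the following standard facts [8, 17]. Prefix sums and merging on $N$ items take $O(N)$ work and $O(\log N)$ depth. Sorting takes $O(N\log N)$ work and $O(\log N)$ depth. A batch of $b$ searches or insertions in a 2–3 tree of final size $N$ takes $O(b\log N)$ work and $O(\log N+\log b)$ depth. An algorithm built from these operations, with work $W$ and depth $D'$, runs in $O(W/P+D')$ time on $P$ processors.

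One function governs both our upper and our lower bound.

**Definition 3 (Horizon).** *For integers $k\ge1$, let*
$$S_k=d^{-1}+\dots+d^{-k},\qquad \Gamma(k)=\sqrt k\,S_k,\qquad h(\varepsilon)=\min\{k:\Gamma(k)\ge1/\varepsilon\}.$$

**Lemma 1.** *For positive integers $c,k$ we have $S_k\ge k$ and $\Gamma(ck)\ge c^{3/2}\Gamma(k)$. In particular $h(\varepsilon)\le2h(2\varepsilon)$. Moreover $h(\varepsilon)\le2\lceil D\rceil=O(D)$, and $h(\varepsilon)\ge D/2$ if $d\ge1/2$.*

*Proof.* The terms of $S_k$ are increasing and at least one, so $S_k\ge k$ and $S_{ck}\ge cS_k$. This gives the first three claims.

Let $\lambda=\ln(1/d)\ge\alpha$, so that $S_k=(e^{\lambda k}-1)/\alpha$. For $k=\lceil D\rceil$ we get $S_k\ge\varepsilon^{-2/3}$. By Cauchy–Schwarz, $S_k^2\le kS_{2k}$. Hence
$$\Gamma(2k)\ge\sqrt{kS_{2k}}\,\sqrt{S_{2k}}\ge S_k^{3/2}\ge1/\varepsilon.$$
Also $D\ge\alpha^{-1}\ln(1+\alpha)\ge\ln2$, so $\lceil D\rceil=O(D)$.

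Conversely, $\Gamma(k)\le S_k^{3/2}$ implies $S_{h(\varepsilon)}\ge\varepsilon^{-2/3}$, that is, $\lambda h(\varepsilon)\ge\alpha D$. For $d\ge1/2$ we have $\lambda\le\alpha/d\le2\alpha$. ∎

**Outline of presentation.** Section 3 gives the iteration and its convergence rate (Algorithm 1 and Corollary 1). Section 4 makes the iterates sparse and proves the main result (Algorithm 2 and Theorem 1). Section 5 proves the lower bound (Theorem 2) and treats algorithms that read everything (Theorem 3).

## 3 Algorithm

Algorithm 1 starts from a distribution vector $u_0$ and approximates the stable state of the walk that restarts from $u_0$. Throughout, let
$$B=A+u_0a^\top-I.$$

Informally, $u_t$ is the position of the walk after $t$ iterations, given that it has not restarted, and $m_t$ is the probability of that event. An iteration takes one step and then continues for as long as the walk stays in the eliminated set $H_t$. The vector $x_t$ counts the visits made during the iteration.

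For a horizon $k$, put $c_t=-1$ for $1\le t\le k$ and $c_t=+1$ for $k<t\le2k$.

---

**Algorithm 1.** Input: $A$, a distribution vector $u_0$, and an integer $k\ge1$

1. $m_0\leftarrow1$
2. **for** $t=1,\dots,2k$ **do**
3. &emsp; $H_t\leftarrow\{j:u_0(j)+\dots+u_{t-1}(j)\ge1\}$
4. &emsp; $\xi_t\leftarrow(I-A_{H_tH_t})^{-1}(Au_{t-1})_{H_t}$, extended by zeros
5. &emsp; $x_t\leftarrow u_{t-1}+\xi_t$; &ensp; $q_t\leftarrow Ax_t-\xi_t$; &ensp; $\sigma_t\leftarrow\|q_t\|_1$; &ensp; $m_t\leftarrow\sigma_tm_{t-1}$
6. &emsp; **if** $\sigma_t=0$ **then** set $y\leftarrow\sum_{\tau\le t}m_{\tau-1}x_\tau$ and **output** $z=y/\|y\|_1$
7. &emsp; $u_t\leftarrow$ a distribution vector supported in $\operatorname{supp}q_t$
8. $w_t\leftarrow\sum_{\tau=t}^{2k}c_\tau/m_\tau$ for $t=1,\dots,2k$
9. $y\leftarrow\sum_{t=1}^{2k}w_tm_{t-1}x_t$; **output** $z=y/\|y\|_1$

---

The exact choice on Line 7 is $u_t=q_t/\sigma_t$. We allow any choice and record the error $\delta_t=u_t-q_t/\sigma_t$.

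**Lemma 2.** *In every iteration, $x_t\ge u_{t-1}$, $q_t\ge0$, $\sigma_t\le d$, and $|H_t|\le t$. Every entry of $u_0+\dots+u_t$ is at most $2$. Finally,*
$$(I-A)x_t=u_{t-1}-q_t. \tag{2}$$

*Proof.* The column sums of $A$ are at most $d<1$. So the inverse on Line 4 exists and equals $\sum_{i\ge0}(A_{H_tH_t})^i\ge0$. Thus $\xi_t\ge0$. By Line 4, $q_t$ vanishes on $H_t$. Elsewhere it equals $Ax_t\ge0$.

Equation (2) follows from Line 5. Summing its entries and using (1) gives $1-\sigma_t=a^\top x_t\ge\alpha$.

The vector $u_0+\dots+u_{t-1}$ has total mass $t$, so $|H_t|\le t$. Each $u_t$ adds at most one to an entry, and adds nothing to entries that have already reached one. ∎

In particular the entries of $\delta_t$ sum to zero, and $m_t\le d\,m_{t-1}$. Next we show that the weights are non-negative and have a large total.

**Lemma 3.** *Suppose Line 8 is reached, and let $F=\sum_tw_tm_{t-1}$. Then $w_t\ge0$ and $t\,w_tm_t\le2F$ for all $t$, and $\|y\|_1\ge F\ge kS_k$.*

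*Proof.* Clearly $w_t>0$ for $t>k$. For $t\le k$,
$$w_t\ge w_1=\sum_{\tau=1}^k\Bigl(\frac1{m_{\tau+k}}-\frac1{m_\tau}\Bigr)\ge0.$$
Since $x_t\ge0$ and $\|x_t\|_1\ge1$, it follows that $\|y\|_1\ge F$.

Put $f_\tau=(m_0+\dots+m_{\tau-1})/m_\tau$. Exchanging the order of summation gives $F=\sum_{\tau=1}^k(f_{\tau+k}-f_\tau)$. Each term is at least $S_k$, because
$$f_{\tau+k}\ge f_\tau+\sum_{j=\tau}^{\tau+k-1}\frac{m_j}{m_{\tau+k}}\ge f_\tau+S_k .$$

Now fix $t$. For $i\le t$,
$$m_{i-1}w_i\ge m_tw_i=m_tw_t+\sum_{\tau=i}^{t-1}c_\tau\frac{m_t}{m_\tau}\ge m_tw_t-|\{\tau:i\le\tau\le k\}|.$$
Summing over $i\le t$ gives $F\ge t\,w_tm_t-k^2$. The claim follows since $k^2\le kS_k\le F$. ∎

**Lemma 4.** *If Algorithm 1 stops on Line 9, then*
$$\|Bz\|_2\le\frac2{\Gamma(k)}+\frac1F\Bigl\|\sum_{t=1}^{2k}w_tm_t\delta_t\Bigr\|_2 .$$
*If it stops on Line 6 in iteration $t$, then $By=-\sum_{\tau<t}m_\tau\delta_\tau$ and $\|y\|_1\ge m_0+\dots+m_{t-1}$.*

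*Proof.* Whenever $\sigma_t>0$, equation (2) gives
$$(I-A)\,m_{t-1}x_t=m_{t-1}u_{t-1}-m_tu_t+m_t\delta_t. \tag{3}$$
Set $w_{2k+1}=0$, so that $(w_t-w_{t+1})m_t=c_t$. Multiplying (3) by $w_t$ and summing by parts,
$$(I-A)y=w_1u_0-\sum_tc_tu_t+\sum_tw_tm_t\delta_t .$$
Since $\sum_tc_t=0$, property (1) gives $a^\top y=w_1$. The restart term therefore cancels exactly:
$$By=(a^\top y)u_0-(I-A)y=\sum_tc_tu_t-\sum_tw_tm_t\delta_t.$$
The vector $\sum_tc_tu_t$ is bounded entrywise, in absolute value, by $U=u_1+\dots+u_{2k}$. By Lemma 2,
$$\|U\|_2^2\le\|U\|_\infty\|U\|_1\le4k.$$
Dividing by $\|y\|_1\ge F\ge kS_k$ proves the first claim.

If the algorithm stops on Line 6, sum (3) over $\tau<t$ and add $(I-A)m_{t-1}x_t=m_{t-1}u_{t-1}$. This gives $(I-A)y=u_0+\sum_{\tau<t}m_\tau\delta_\tau$. Hence $a^\top y=1$, and the formula for $By$ follows. The bound on $\|y\|_1$ holds since $\|x_\tau\|_1\ge1$. ∎

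**Corollary 1.** *With $u_0=v$ and the exact choice on Line 7, Algorithm 1 outputs a distribution vector with*
$$\|(\Psi-I)z\|_2\le2/\Gamma(k)\le2k^{-3/2}.$$

The exact iterates may have $n$ non-zero entries. The next section keeps them sparse.

## 4 Sparse Runtime

We need two rounding procedures. The first is applied in every iteration.

**Lemma 5.** *Let $p$ be a distribution vector with $N$ non-zero entries, let $K\ge1$ be an integer, and let the entries of two vectors $\varphi_1,\varphi_2$ be given on $\operatorname{supp}p$. With $O(N)$ work and $O(\log 2N)$ depth we can deterministically compute a distribution vector $u=\mathrm{Round}(p,K,\varphi_1,\varphi_2)$, supported in $\operatorname{supp}p$, such that*
$$|\operatorname{supp}u|\le K+3,\qquad\|u-p\|_2^2\le2/K,\qquad\varphi_1^\top(u-p)=\varphi_2^\top(u-p)=0.$$

*Proof.* Call an entry *loose* if it is not a multiple of $1/K$. For any four loose entries there is a non-zero direction, supported on them, that is orthogonal to $\varphi_1$, to $\varphi_2$ and to the all-ones vector. Move in this direction until one of the four first reaches a multiple of $1/K$. This takes constant time.

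Place the entries at the leaves of a balanced binary tree. Each inner node receives at most six loose entries from its children, makes at most three moves, and passes at most three loose entries to its parent.

No entry crosses a multiple of $1/K$, so $u\ge0$ and $\|u-p\|_\infty\le1/K$. The total mass and both inner products are preserved. Thus $\|u-p\|_2^2\le\|u-p\|_1/K\le2/K$. All but three of the non-zero entries of $u$ are at least $1/K$, which bounds the support. ∎

The second procedure is applied once, to obtain an unweighted coreset of the size used in [11].

**Lemma 6.** *Suppose $u_0$ has $O(1/\varepsilon^2)$ non-zero entries, sorted by index. Let $z$ be a distribution vector with $N$ non-zero entries whose columns have been read. Put $K=\lceil8/\varepsilon^2-1\rceil$ and $L=\log_2(2Ns/\varepsilon)$. We can deterministically compute an average $z'$ of $K$ basis vectors with*
$$\|B(z'-z)\|_2\le4\varepsilon/5,$$
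*using $O(NsL^2+\varepsilon^{-2})$ work, $O(L^3)$ depth and $O(Ns+\varepsilon^{-2})$ memory.*

*Proof.* Every column of $B$ is a difference of two distribution vectors, so it has norm at most $\sqrt2$.

Let $b\ge0$ be the least integer with $M=K2^b\ge100N/\varepsilon$. Round the prefix sums of $z$ down to multiples of $1/M$ and take differences. This gives a distribution vector $x^0$, supported in $\operatorname{supp}z$, with $\|x^0-z\|_1\le N/M$. Hence $\|B(x^0-z)\|_2\le0.015\,\varepsilon$.

Start from $x=x^0$ and perform stages $\ell=b,\dots,1$. At the start of stage $\ell$, all entries of $x$ are multiples of $\theta=1/(K2^\ell)$. The number of odd multiples is at most $1/\theta$, and it is even because $1/\theta$ is even. Split their indices into pairs $(i,i')$.

Each vector $B(e_i-e_{i'})$ has squared norm at most $8$. Put these vectors at the leaves of a balanced binary tree. An inner node receives $X$ and $Y$ from its children and forms whichever of $X\pm Y$ has squared norm at most $\|X\|_2^2+\|Y\|_2^2$. The root thus defines a vector $\chi=\sum\pm(e_i-e_{i'})$ with $\|B\chi\|_2^2\le4/\theta$. Negate $\chi$ if necessary so that $(B\chi)^\top B(x-x^0)\le0$, and replace $x$ by $x+\theta\chi$.

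The new $x$ is a distribution vector whose entries are multiples of $2\theta$, and $\|B(x-x^0)\|_2^2$ has grown by at most $4\theta$. The final vector $z'$ therefore consists of multiples of $1/K$ and satisfies
$$\|B(z'-x^0)\|_2^2\le4/K\le4\varepsilon^2/7.$$
Since $\sqrt{4/7}+0.015<4/5$, the error bound follows.

For the cost, represent a vector $Bx$ by the sorted list of entries of $(A-I)x$ and the two scalars $a^\top x$ and $u_0^\top(A-I)x$. At the leaves these are found by sorting and binary search. Once $\|u_0\|_2^2$ is known, a sum or an inner product needs one merge. A level of the tree thus takes $O(Ns)$ work and $O(L)$ depth, and the signs are recovered by one pass from the root. There are $O(L)$ levels and $O(L)$ stages. ∎

It remains to control the sum $\sum_tw_tm_t\delta_t$ in Lemma 4, although $w_t$ is unknown in iteration $t$. Write
$$w_t=w_1-\rho_t,\qquad\rho_t=\sum_{\tau<t}c_\tau/m_\tau.$$
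The number $\rho_t$ is known in iteration $t$, so only the single number $w_1$ is missing.

---

**Algorithm 2.** Input: $G$, $d\in(0,1)$, a distribution vector $v$, and $\varepsilon\in(0,1]$

1. $T\leftarrow\lceil900/\varepsilon^2\rceil$; &ensp; $k\leftarrow9h(\varepsilon)$; &ensp; $E\leftarrow0$; &ensp; $E'\leftarrow0$
2. $u_0\leftarrow\mathrm{Round}(v,T,0,0)$
3. Run Algorithm 1 on $(A,u_0,k)$ to obtain $z$, implementing its Line 7 by
   - $u_t\leftarrow\mathrm{Round}(q_t/\sigma_t,\lceil T/t\rceil,E,E')$
   - $E\leftarrow E+m_t\delta_t$; &ensp; $E'\leftarrow E'+\rho_tm_t\delta_t$
4. **Output** the vector $z'$ obtained from $z$ by Lemma 6

---

**Lemma 7.** *The vector $z$ on Line 3 satisfies $\|Bz\|_2\le2/\Gamma(k)+2/\sqrt T$.*

*Proof.* By Lemma 5, $\|\delta_t\|_2^2\le2t/T$, and $\delta_t$ is orthogonal to the values of $E$ and $E'$ before iteration $t$.

Suppose Algorithm 1 stops on Line 9. Whatever $w_1$ turns out to be, $\delta_t$ is orthogonal to $w_1E-E'=\sum_{\tau<t}w_\tau m_\tau\delta_\tau$. By Pythagoras' theorem and Lemma 3,
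$$\Bigl\|\sum_tw_tm_t\delta_t\Bigr\|_2^2\le\frac2T\sum_tt\,(w_tm_t)^2\le\frac{4F}T\sum_tw_tm_t\le\frac{4F^2}T .$$
Lemma 4 now gives the claim.

Suppose instead that it stops on Line 6 in iteration $t$. For $\tau<t$ we have $\tau m_\tau\le m_0+\dots+m_{\tau-1}\le\|y\|_1$. Lemma 4 and orthogonality to $E$ give
$$\|By\|_2^2\le\frac2T\sum_{\tau<t}\tau m_\tau^2\le\frac2T\|y\|_1^2 .\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Let $d\in(0,1)$, $\varepsilon\in(0,1]$ and $\Lambda=\log_2(2s/\varepsilon)$. Algorithm 2 is deterministic and outputs an $\varepsilon$-approximation that is an average of $\lceil8/\varepsilon^2-1\rceil$ basis vectors. It reads $O(\varepsilon^{-2}\log(2/\varepsilon))$ columns in at most $18h(\varepsilon)=O(D)$ rounds. Apart from Line 2, it uses*
$$O(s\Lambda^3/\varepsilon^2)\ \text{work},\qquad O\bigl(h(\varepsilon)\Lambda+\Lambda^3\bigr)\ \text{depth},\qquad O(s\Lambda/\varepsilon^2)\ \text{memory}.$$
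*Line 2 adds $O(n)$ work and memory and $O(\log n)$ depth. These terms can be dropped if $v$ is uniform or is given as a list of $O(1/\varepsilon^2)$ non-zero entries.*

*Proof.* *Error.* Lemma 1 gives $\Gamma(k)\ge27/\varepsilon$. Also $\Psi-I=B+(v-u_0)a^\top$ and $0\le a^\top z'\le1$. By Lemmas 5, 6 and 7,
$$\|(\Psi-I)z'\|_2\le\frac{2\varepsilon}{27}+\frac2{\sqrt T}+\frac{4\varepsilon}5+\sqrt{\frac2T}\le\Bigl(\frac2{27}+\frac{2+\sqrt2}{30}+\frac45\Bigr)\varepsilon<\varepsilon .$$

*Rounds.* Iteration $t$ needs only the columns in $\operatorname{supp}u_{t-1}\cup H_t$. This set is known when the iteration starts, so one round suffices. We store these columns, and Line 4 needs no others. Let $N_t$ be the size of this set. By Lemmas 2 and 5, and since $k=O(\varepsilon^{-2/3})$,
$$\sum_tN_t=O(T\log2k+k^2)=O\bigl(\varepsilon^{-2}\log(2/\varepsilon)\bigr).$$

*Sparse operations.* Keep $E$, $E'$ and $u_0+\dots+u_{t-1}$ in a 2–3 tree indexed by nodes. It has $O(s\Lambda/\varepsilon^2)$ keys. The products $Au_{t-1}$ and $Ax_t$ are computed by sorting $O(N_ts)$ terms by destination and adding them. New members of $H_t$ are found in $\operatorname{supp}u_{t-1}$. Including the rounding and the tree operations, iteration $t$ takes $O(N_ts\Lambda)$ work and $O(\Lambda)$ depth.

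*The eliminated set.* Maintain $M=(I-A_{HH})^{-1}$ explicitly, inserting new nodes into $H$ one at a time. Inserting $j$ replaces $M$ by
$$\begin{pmatrix}M&0\\0&0\end{pmatrix}+\frac1{1-A_{jj}-A_{jH}MA_{Hj}}\begin{pmatrix}MA_{Hj}\\1\end{pmatrix}\begin{pmatrix}A_{jH}M&1\end{pmatrix}.$$
The denominator is non-zero because the enlarged matrix is invertible. An insertion, including the lookup of $A_{jH}$ and $A_{Hj}$, takes $O(k^2+k\Lambda)$ work and $O(\Lambda)$ depth. So does the computation of $\xi_t$. There are at most $2k$ insertions in the entire run, and at most $2k$ iterations. The total is $O(k^3+k^2\Lambda)=O(\Lambda/\varepsilon^2)$ work and $O(k\Lambda)$ depth.

*Remaining steps.* The horizon and the weights are computed in $O(k)$ sequential steps. One sort forms $y$ from the stored vectors $x_t$. Lemma 6 is then applied with $N=O(\Lambda/\varepsilon^2)$, which gives the stated bounds.

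The cost of Line 2 is given by Lemma 5. If $v$ is uniform, take $u_0$ uniform on the first $\min\{n,T\}$ nodes instead. Then $\|u_0-v\|_2^2\le1/T$, which is all that the proof needs. ∎

Since $D\le\varepsilon^{-2/3}$ for every $d$, damping can be removed altogether.

**Corollary 2.** *Let $G$ be any column-stochastic matrix with at most $s$ non-zero entries per column. A distribution vector $z$ with $O(1/\varepsilon^2)$ non-zero entries and $\|Gz-z\|_2\le\varepsilon$ can be computed deterministically in $O(\varepsilon^{-2/3})$ rounds, $O(s\Lambda^3/\varepsilon^2)$ work and $O(\varepsilon^{-2/3}\Lambda+\Lambda^3)$ depth.*

*Proof.* Apply Theorem 1 with uniform $v$, damping $d=1-\varepsilon/4$ and accuracy $\varepsilon/2$. Then $\|(G-\Psi)z\|_2=(1-d)\|Gz-v\|_2\le\varepsilon/2$. ∎

## 5 Lower Bounds and Global Algorithms

The size of the output cannot be reduced by more than a constant factor, by the standard example for the simplex [7]. If $G=0$ and $v$ is uniform, a distribution vector $z$ with $K$ non-zero entries has
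$$\|(\Psi-I)z\|_2^2=\|v-z\|_2^2\ge1/K-1/n.$$
So $K\ge1/(2\varepsilon^2)$ when $n\ge1/\varepsilon^2$. For bounded $s$ and uniform $v$, the work in Theorem 1 is therefore optimal up to logarithmic factors. We now bound the number of rounds.

**Theorem 2.** *Fix $d\in(0,1)$, $\varepsilon\in(0,1]$, $n\ge9/\varepsilon$, and any distribution vector $v$. Consider an algorithm that uses at most $r$ rounds on every $n$-node graph whose out-degrees all equal one. Suppose that on every such graph one of the following guarantees holds, the same one for all graphs:*

1. *The algorithm is deterministic, reads at most $n/2$ columns, and outputs an $\varepsilon$-approximation.*
2. *The algorithm is randomized, reads at most $n/(8h(\varepsilon))$ columns, and outputs an $\varepsilon$-approximation with probability at least $2/3$.*

*Then $r\ge h(\varepsilon)/2-2$. In particular $r\ge D/4-2$ if $d\ge1/2$. No bound on the sparsity of the output or on computation is assumed.*

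*Proof.* Suppose not, and put $L=r+2$. By Lemma 1, $L<h(\varepsilon)/2\le h(2\varepsilon)$. Hence
$$L\le S_L\le\Gamma(L)<1/(2\varepsilon).$$

*The graphs.* Take distinct nodes $i_1=1,i_2,\dots,i_L$. Let $i_j$ link to $i_{j+1}$ for $j<L$. Let every other node, including $i_L$, link to $i_1$. We claim that no distribution vector $z$ with $z(i_L)\le\varepsilon$ is an $\varepsilon$-approximation.

Define $\varphi(i_j)=S_j$, and $\varphi=0$ elsewhere. If $i$ links to $i'$, then $\varphi^\top(\Psi-I)e_i\ge d\varphi(i')-\varphi(i)$, because $\varphi^\top v\ge0$. We have $dS_1=1$ and $dS_{j+1}=1+S_j$. So the right side equals $1$ for $i\ne i_L$, and equals $1-S_L$ for $i=i_L$. Therefore
$$\varphi^\top(\Psi-I)z\ge1-\varepsilon S_L>1/2.$$
Since $\|\varphi\|_2\le\Gamma(L)<1/(2\varepsilon)$, Cauchy–Schwarz gives $\|(\Psi-I)z\|_2>\varepsilon$, as claimed.

*The simulated run.* In round $t$, answer that $i_j$ links to $i_{j+1}$ for $j\le t$, and that every other node links to $i_1$. The requests of rounds $1,\dots,t$ then depend only on $i_1,\dots,i_t$. The output depends only on $i_1,\dots,i_{L-1}$. This run agrees with the run on the true graph unless the following event occurs:

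$(*)$ For some $2\le j\le L-1$, node $i_j$ is requested in one of the rounds $1,\dots,j-1$.

*Deterministic algorithms.* After seeing the requests of round $t$, choose $i_{t+1}$ among the nodes that have been neither requested nor chosen. Such a node exists: the earlier answers are consistent with a valid graph, so at most $n/2$ nodes have been requested. This avoids $(*)$.

After seeing the output $z$, choose $i_L$ to minimize $z$ among the unchosen nodes. There are more than $1/\varepsilon$ of them, so $z(i_L)\le\varepsilon$. The algorithm fails on the resulting graph.

*Randomized algorithms.* Choose $i_2,\dots,i_L$ uniformly without replacement, and fix the algorithm's coins. If the simulated run would exceed $Q=n/(8h(\varepsilon))$ requests, or would not output a distribution vector, stop it and let it output $e_1$.

Given its predecessors, $i_j$ is uniform on at least $n-L\ge\max\{n/2,\,8/\varepsilon\}$ nodes. So $(*)$ has probability at most $LQ/(n-L)\le1/8$. At most $1/\varepsilon$ entries of the simulated output exceed $\varepsilon$, so $z(i_L)>\varepsilon$ has probability at most $1/8$. The algorithm thus fails with probability at least $3/4$ over the graph and its coins, which is a contradiction. ∎

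The proof also applies with $d=1$, where $h(\varepsilon)=\lceil\varepsilon^{-2/3}\rceil$. Under the same restrictions, the exponent $2/3$ in Corollary 2 is therefore optimal.

**Other norms.** For $2\le p\le\infty$, define $h_p$ from $\Gamma_p(k)=k^{1-1/p}S_k$ as in Definition 3. Theorem 1 and the bound $r\ge h(\varepsilon)/2-2$ hold for the $\ell_p$ residual with $h_p$ in place of $h$. Indeed, $h_p\le h$ and $\Gamma_p(ck)\ge c^{3/2}\Gamma_p(k)$. In Lemma 4 we have $\|U\|_p\le2k^{1/p}$, and every other error is at most its Euclidean norm. In Theorem 2, the dual norm of $\varphi$ is at most $\Gamma_p(L)$. For example, $h_\infty(\varepsilon)\le\lceil\varepsilon^{-1/2}\rceil$.

Finally, an algorithm that reads all columns can have much smaller depth, with work that remains nearly linear in $n$.

**Theorem 3.** *For every $d\in(0,1)$ and $\varepsilon\in(0,1]$, an $\varepsilon$-approximation that is an average of $\lceil8/\varepsilon^2-1\rceil$ basis vectors can be computed deterministically with $O((ns+n/\varepsilon^4)\log^2(2n/\varepsilon))$ work and $O(\log^3(2n/\varepsilon))$ depth.*

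*Proof.* Put $\eta=\varepsilon/20$, $K=\lceil2/\eta^2\rceil$ and $\ell=\lceil\log_2(40/\varepsilon)\rceil$. The map $\mathrm{Round}(\cdot,K,0,0)$ moves a distribution vector by at most $\eta$. Apply it to $v$ to obtain $u_0$, and to each column of $A+u_0a^\top$ to obtain $Q_0$. For $j<\ell$, apply it to each column of $Q_j^2$ to obtain $Q_{j+1}$.

Let $z_\ell=e_1$ and $z_j=\frac12(I+Q_j)z_{j+1}$, and write $r_j=\|(Q_j-I)z_j\|_2$. Since $(Q_j-I)z_j=\frac12(Q_j^2-I)z_{j+1}$, we have $r_j\le(\eta+r_{j+1})/2$. Together with $r_\ell\le\sqrt2$, this gives $r_0\le\eta+\sqrt2\,\varepsilon/40$.

Apply Lemma 6 to $z_0$. Accounting for the rounding of $v$ and of $A+u_0a^\top$, the residual of the output is at most
$$3\eta+\sqrt2\,\varepsilon/40+4\varepsilon/5<\varepsilon.$$
Each squaring sorts $O(K^2)$ terms per column, and each product with a vector sorts $O(nK)$ terms. There are $\ell$ of each. Adding the cost of Lemma 6 with $N\le n$ gives the stated bounds. ∎
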